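# One hedge for all local volatility models inside a band of call-option prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Option quotes fix the call-option price surface only up to an error, and they leave the local volatility undetermined. We show that they nevertheless determine the hedge. Take any family of local volatility models (continuous strong Markov martingales) whose forward-normalized call prices differ by at most $\epsilon$, uniformly in strike and expiry. A single delta strategy then replicates a call with strike $K$ in all of them, with root mean squared error at most $80\sqrt{K\epsilon}$. The volatility need not be smooth or bounded. The order in $\epsilon$ is optimal, and the bound extends to a class of path-dependent claims. The ordinary delta of any arbitrage-free surface in the band loses at most a logarithmic factor. If the underlying is an arbitrary continuous martingale, the same bounds control the part of the hedging result that is due to the error in the surface. For surfaces with bounded strike range, state-price density and calendar slope, we find the exact order of the minimax hedging risk on a grid of bid–ask quotes. With $n$ prices observed in Gaussian noise, this mean squared risk is $n^{-2/7}$ up to logarithms.

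*JEL classification:* C14, C58, G13

*Keywords:* B-splines, Delta hedging, Local volatility, Minimax risk, Model uncertainty, No-arbitrage constraints

## 1. Introduction

One of the main uses of an estimated call-option price surface is the computation of hedge ratios. The standard route extracts a local volatility by the formula of Dupire (1994), solves the pricing equation, and differentiates the solution. Fengler and Hin (2015) estimate the surface under both the strike and the calendar no-arbitrage constraints, and they find sizable efficiency gains for prices in simulations. They leave open what the constraints achieve for derived objects such as the local volatility.

At first sight, little can be expected. Dupire's formula is a ratio of derivatives, so two arbitrage-free surfaces can be arbitrarily close while their local volatilities at a given point differ by any factor. The error of a misspecified delta hedge, in turn, is the integral of gamma times the error in the local variance (El Karoui et al., 1998). This suggests that hedging requires a consistent estimate of the volatility, and hence smoothness assumptions that no-arbitrage theory does not supply.

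In this paper, we prove that no such estimate is needed. If a family of local volatility models produces call prices within $\epsilon$ of each other, then one hedge has mean squared error $O(\epsilon)$ in all of them (Theorem 3.1). The constant depends only on the claim. The delta of an arbitrary arbitrage-free surface in the band achieves $O(\epsilon\log(1/\epsilon))$ (Theorem 3.3). Without the calendar constraint, the usual plug-in hedge can be inconsistent.

These bounds have sharp statistical consequences. Suppose the strike range, the state-price density and the calendar slope are bounded. Quotes with spread $\varsigma$, strike spacing $d_x$ and expiry spacing $d_t$ then leave a minimax mean squared hedging error of exact order $\varsigma+d_x^2+d_t$ (Theorem 4.1). With $n$ noisy prices the order is $n^{-2/7}$ up to logarithms, and it is attained by a B-spline whose control net obeys the conditions of Fengler and Hin (Theorem 4.2).

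Three strands of the literature are related. The first concerns hedging under volatility uncertainty. Avellaneda et al. (1995), Lyons (1995), El Karoui et al. (1998) and Hobson (1998) obtain superhedges from pointwise bounds on the volatility. A band of prices gives no such bounds. Liang et al. (2026) study model-free superhedging with bid–ask option quotes, whereas we seek approximate replication with the underlying alone.

The second strand concerns stable calibration. Crépey (2003) and Egger and Engl (2005) recover the volatility by regularization, under ellipticity and smoothness conditions. Chassagneux et al. (2026) prove continuity of the model that an optimal transport criterion selects from finitely many prices.

The third strand is closest to us. Lowther (2008a,b) shows that a continuous strong Markov martingale is determined by its call prices and depends continuously on them; see Beiglböck et al. (2022) for a survey. These results concern laws. A hedge is computed in one model and run along the paths of another, typically singular to the first, so its error is not controlled by a distance between laws alone. We know of no earlier bound on this error in terms of call prices that is free of assumptions on the volatility.

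We borrow Lowther's bilinear form of the backward equation, and our energy estimate extends his uniqueness argument to two different surfaces. The main new observation is that the mean of nearby arbitrage-free surfaces plus a multiple of their variance is again arbitrage-free. Its state-price density is large exactly where the surfaces disagree about digital options. A minimax argument turns this into a single hedge.

Section 2 introduces surfaces, claims and deltas. Section 3 states the hedging bounds, Section 4 treats discrete and noisy quotes, and Section 5 concludes. Appendix A collects facts on value functions, and Appendices B and C contain the proofs.

## 2. The call-option price surface and its deltas

### 2.1. Overview and notation

Prices and strikes are expressed relative to the forward, as in Fengler and Hin (2015, Section 2.3). Let $\mathcal Z$ be the set of functions $z:[0,\infty)\times[0,1]\to\mathbb R$ such that

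- **(C1)** $z(x,t)$ is convex in $x$, satisfies $(1-x)^+\le z\le1$, and tends to zero as $x\to\infty$;
- **(C2)** $z(x,t)$ is continuous and non-decreasing in $t$.

Subscripts $x$ and $t$ on functions denote derivatives, and $\|\cdot\|_\infty$ is the supremum norm over both variables.

A *market with surface $z$* is a continuous non-negative martingale $X$ with $\mathrm E(X_t-x)^+=z(x,t)$. The initial value may be random, so time zero can be either today or a first expiry. A market is a *local volatility model* if $X$ is strong Markov.

We use the following consequence of Lowther (2008a, Theorems 1.3 and 1.4). If the surfaces of local volatility models $X^n$ converge pointwise to that of a local volatility model $X$, then the finite-dimensional distributions converge.

For a Borel function $h$, put

$$\|h\|_z^2=2\int_0^\infty\!\!\int_0^1|h(x,t)|^2\,z(x,dt)\,dx .$$

By the formula of Tanaka and the occupation times formula, every market with surface $z$ satisfies

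$$\mathrm E\int_0^1|h(X_t,t)|^2\,d\langle X\rangle_t=\|h\|_z^2. \tag{1}$$

### 2.2. Claims and deltas

A *put portfolio* is a finite complex linear combination of bounded, convex, Lipschitz functions on $[0,\infty)$. We consider the claims

$$\Phi=c_0\prod_{j=1}^k\psi_j(X_{t_j}),\qquad \Lambda=|c_0|\sum_{j=1}^k\|\psi_j'\|_{L^2(0,\infty)}, \tag{2}$$

where $0<t_1<\dots<t_k\le1$ and the $\psi_j$ are put portfolios with $|\psi_j|\le1$. A put with strike $K$ has this form with $\Lambda=\sqrt K$. Results for puts carry over to calls by parity.

The *hedging risk* of a bounded predictable strategy $H$ is

$$\mathcal R(H)=\mathrm E\Big|\Phi-\mathrm E[\Phi\mid X_0]-\int_0^1H_t\,dX_t\Big|^2 .$$

A hedge ratio $h(x,t)$ defines the strategy $H_t=h(X_t,t)\prod_{t_j<t}\psi_j(X_{t_j})$. We write $\mathcal R(h)$ for its risk and $G(h)=\int_0^1H_t\,dX_t$ for its gain. By (1), $\mathrm E|G(h)|^2\le\|h\|_z^2$.

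Call $z\in\mathcal Z$ *regular* if it is $C^\infty$, $z_{xx}>0$, and $z_t=0$ for $x$ outside a compact subset of $(0,\infty)$. Its local volatility model is $dX_t=\sqrt{2a(X_t,t)}\,dW_t$ with $a=z_t/z_{xx}$. Its value function is

$$f^z(x,t)=c_0\,\mathrm E\Big[\prod_{t_j>t}\psi_j(X_{t_j})\,\Big|\,X_t=x\Big],$$

and the classical delta is $f^z_x$.

For general $z\in\mathcal Z$, Dupire's formula may be meaningless. We call $\Delta^z$ a *delta of $z$* if it is the limit in $L^2(dx\,dt)$ of $f_x^{z_n}$ for regular surfaces $z_n$ converging uniformly to $z$. All classical deltas of a claim lie in a compact convex set $\mathcal W$ described in Appendix A, and we take the version of the limit that belongs to $\mathcal W$.

**Proposition 2.1.** *Every $z\in\mathcal Z$ has a delta, and any two deltas of $z$ are at $\|\cdot\|_z$-distance zero. In a local volatility model with surface $z$,*
$$\Phi=\mathrm E[\Phi\mid X_0]+G(\Delta^z).$$

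**Proof.** See Appendix B. ■

## 3. Hedging inside a band of prices

### 3.1. A single hedge for the whole band

**Theorem 3.1.** *Let $\Phi$ be a claim of the form (2). Let $\mathcal A\subset\mathcal Z$ satisfy $\|z-z'\|_\infty\le\epsilon$ for all $z,z'\in\mathcal A$. Then there is one hedge ratio $h\in\mathcal W$ such that*

$$\|h-\Delta^z\|_z\le80\,\Lambda\sqrt\epsilon\qquad\text{for all }z\in\mathcal A. \tag{3}$$

*Consequently:*

*(i) in every local volatility model with surface in $\mathcal A$, $\ \mathcal R(h)^{1/2}\le80\Lambda\sqrt\epsilon$;*

*(ii) in every market with surface $z\in\mathcal A$, $\ (\mathrm E|G(h)-G(\Delta^z)|^2)^{1/2}\le80\Lambda\sqrt\epsilon$.*

**Proof.** See Appendix B. ■

Part (i) says that the models in the band are almost complete with one and the same strategy. Part (ii) covers stochastic and rough volatility. There the local volatility delta does not replicate, but ignorance of the exact surface adds only $O(\sqrt\epsilon)$ to its root mean squared error. The order $\sqrt\epsilon$ cannot be improved, even for a put; see Appendix C.2.

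Asian and forward-start options follow by superposition.

**Corollary 3.2.** *Let $\mathcal A$ be as above, with $0<\epsilon\le1\le L$. Let $Y=\sum_jw_j\min(X_{t_j},L)$ with $\sum_j|w_j|\le1$, and let $|K|\le L$. For the claim $(Y-K)^+$ there is one strategy $H$ with*
$$\mathcal R(H)^{1/2}\le C\sqrt{L\epsilon}\,\log(eL/\epsilon)$$
*in every local volatility model with surface in $\mathcal A$. The constant $C$ is absolute.*

**Proof.** Extend $(y-K)^+$ from $[-L,L]$ by reflection to a $4L$-periodic function. Its Fourier coefficients are $O(L/m^2)$. The claim $\exp(im\pi Y/2L)$ has the form (2) with $\Lambda\le|m|\pi/(2\sqrt L)$. Hedge the terms with $|m|\le N$ by Theorem 3.1, leave the others unhedged, and take the real part. The root mean squared error is $O(\sqrt{L\epsilon}\log(eN)+L/N)$. Choose $N=\lceil\sqrt{L/\epsilon}\,\rceil$. ■

### 3.2. The plug-in delta

The hedge in Theorem 3.1 comes from an existence argument. The ordinary delta of a fitted surface is nearly as good.

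**Theorem 3.3.** *Let $z,\hat z\in\mathcal Z$ with $\|z-\hat z\|_\infty\le\epsilon\le1$. For a claim (2) and any deltas of the two surfaces,*

$$\|\Delta^{\hat z}-\Delta^z\|_z\le C_\Phi\sqrt{\epsilon\log(e/\epsilon)}, \tag{4}$$

*where $C_\Phi$ depends only on the claim. For a put with strike $K$ one may take $C_\Phi=176\sqrt K$. Conclusions (i) and (ii) of Theorem 3.1 therefore hold for $h=\Delta^{\hat z}$, with the right-hand side of (4) as the bound.*

**Proof.** See Appendix B. ■

Thus every uniformly consistent estimator with values in $\mathcal Z$ gives a consistent hedge. Its state-price density and its local volatility need not converge.

### 3.3. The role of the no-arbitrage constraints

The proofs rest on the following closure property of the constraints.

**Lemma 3.4.** *Let $A^1,\dots,A^N$ be regular surfaces at mutual distance at most $\epsilon$, and let $\pi$ be a probability vector. Put $\bar A=\sum_i\pi_iA^i$, $D^i=A^i-\bar A$ and*

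$$M=\bar A+\frac1{2\epsilon}\sum_i\pi_i(D^i)^2 .$$

*Then $M$ is regular, $\|M-A^i\|_\infty\le9\epsilon/8$, and*

$$\sum_i\pi_i(A^i_x-M_x)^2\le\tfrac54\,\epsilon\,M_{xx}. \tag{5}$$

**Proof.** The functions $\tilde\pi_i=\pi_i(1+D^i/\epsilon)$ are non-negative and sum to one. Since $\sum_i\pi_iD^i=0$, differentiation gives

$$M_t=\sum_i\tilde\pi_iA^i_t,\qquad M_x=\sum_i\tilde\pi_iA^i_x,\qquad M_{xx}=\sum_i\tilde\pi_iA^i_{xx}+\frac1\epsilon\sum_i\pi_i(D^i_x)^2. \tag{6}$$

Moreover, $M(0,t)=1$ and $M$ vanishes at infinity. Hence $M$ is regular.

The variance $\sum_i\pi_i(D^i)^2$ is at most $\epsilon^2/4$, which gives the distance bound. By the Cauchy–Schwarz inequality it also gives $(M_x-\bar A_x)^2\le\frac14\sum_i\pi_i(D^i_x)^2$. The left-hand side of (5) equals $\sum_i\pi_i(D^i_x)^2+(M_x-\bar A_x)^2$, so (5) follows from (6). ■

The calendar constraint cannot be replaced by truncating negative local variances. Let $z$ be the Black–Scholes surface with volatility $\sigma$, and put $\tilde z(x,t)=z(x,\tau(t))$. Here $\tau(0)=0$, and $\tau$ has slopes $3$ and $-1$ on alternating intervals of length $\delta$.

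Then $\tilde z$ obeys all strike constraints and tends uniformly to $z$ as $\delta\to0$. Dupire's formula returns the variance $\sigma^2\tau'(t)$, whose positive part averages to $3\sigma^2/2$. The resulting delta converges to the Black–Scholes delta with the wrong volatility, and its risk stays bounded away from zero.

## 4. Hedging from discrete and noisy quotes

### 4.1. Assumptions

In this section the claim is a put with expiry $1$ and strike $K\in(0,2)$. We fix $\kappa\ge1$ and use the following assumptions.

- **(A1)** The market is a local volatility model with $z(2,1)=0$. On $(0,2)\times(0,1)$ we have $z_{xx}\le\kappa$ and $z_t\le\kappa$ in the sense of distributions.
- **(A2)** We observe $Z_i=z(x_i,y_i)+\varepsilon_i$ for $i=1,\dots,n$. The pairs $(x_i,y_i)$ are i.i.d. with a density on $[0,2]\times[0,1]$ that is bounded away from zero and infinity. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The design, the errors and $X$ are independent.

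Under (A1) the initial law has a bounded density on $(0,2)$, so time zero plays the part of a first expiry. The infima below extend over all bounded predictable strategies that use the option data and the past of $X$. In particular, the hedger may learn from realized volatility.

### 4.2. Bid–ask quotes on a grid

Let $d_x,d_t\in(0,1]$ with $2/d_x$ and $1/d_t$ integers, and let $\varsigma\in[0,1]$. A *quote sheet* assigns a closed interval of length $\varsigma$ to each point $(id_x,jd_t)$ of $[0,2]\times[0,1]$. A model fits the sheet if its prices lie in these intervals.

**Theorem 4.1.** *With constants depending only on $K$ and $\kappa$,*

$$\sup_{\text{sheets}}\ \inf_H\ \sup\ \mathcal R(H)\ \asymp\ \varsigma+d_x^2+d_t,$$

*where the inner supremum is over the models that satisfy (A1) and fit the sheet.*

**Proof.** See Appendix C. ■

The strike spacing enters quadratically and the expiry spacing linearly. When many strikes but few expiries are listed, the worst-case risk is therefore reduced by adding expiries.

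### 4.3. A B-spline estimator and its hedging risk

Let $1/\ell=\lceil(n/\log n)^{1/7}\rceil$. Take tensor-product B-splines of fixed degrees $p_1,p_2\ge1$ on $[0,2]\times[0,1]$, with coalescent boundary knots and knot spacings $\ell$ and $\ell^2$. Denote the Greville sites by $(\xi_i^*,\upsilon_j^*)$ and the coefficients by $\theta_{ij}$.

We call a control net *admissible* if it has three properties:

- It equals $1$ at $x=0$ and $0$ at $x=2$.
- Its slopes $(\theta_{i+1,j}-\theta_{ij})/(\xi^*_{i+1}-\xi^*_i)$ are non-decreasing in $i$ and lie in $[-1,0]$.
- It is non-decreasing in $j$.

By Fengler and Hin (2015, Proposition 4.2 and Corollary 4.5), the spline is then convex in $x$, has slopes in $[-1,0]$, and is non-decreasing in $t$. Extended by zero, it lies in $\mathcal Z$.

At each site with $0<\xi_i^*<2$, form two boxes of width $\ell/p_1$ immediately to its left and right. Their common time interval lies in $[0,1]$, has length $\ell^2$, and contains $\upsilon_j^*$. Average the pairs (strike, price) in each box and interpolate the two averages linearly at $\xi_i^*$. Round the result to the nearest multiple of $\ell^2$ in $[0,1]$, and use zero if a box is empty. Call this value $\tilde\theta_{ij}$.

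The estimator $\hat z$ is the spline of an admissible net that minimizes $\max_{ij}|\theta_{ij}-\tilde\theta_{ij}|$. This is a linear program.

**Theorem 4.2.** *Under (A1) and (A2), there are constants $c,C>0$ such that for large $n$*

$$c\,n^{-2/7}\le\inf_H\ \sup\ \mathcal R(H)\le C\Big(\frac{\log n}{n}\Big)^{2/7}.$$

*The supremum is over the models satisfying (A1), and the risk includes the expectation over the data. The plug-in hedge $\Delta^{\hat z}$ has risk at most $C(\log n/n)^{2/7}\log n$.*

**Proof.** See Appendix C. ■

## 5. Concluding remarks

Recovering the local volatility from option prices is ill-posed. Recovering the local volatility hedge is well-posed, provided that the fitted surface obeys both the strike and the calendar constraints. For this purpose the calendar constraint can decide whether the hedge is consistent at all.

Several points remain open. We have not optimized the numerical constants, which are too large for practical error bars. We do not know whether the logarithms in Theorem 3.3 and Theorem 4.2 are necessary. Theorem 3.3 applies to any estimator with values in $\mathcal Z$, but we prove a uniform rate only for the estimator of Section 4.3 and not for constrained least squares. Markets with jumps are not covered.

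## Appendix A. Regular surfaces and convex value functions

### A.1. Regular surfaces

Regular surfaces are uniformly dense in $\mathcal Z$. Indeed, the marginal laws of $\max\{z-\eta,(1-x)^+\}$ are supported in a compact subset of $(0,\infty)$. Mollify this surface symmetrically in $x$, and in $t$ after constant extension. Then mix it, with small weight, with the static surface $e^{-x}$.

For regular $z$, the coefficient $a$ is smooth, non-negative and compactly supported. Hence $\sqrt a$ is Lipschitz in $x$. The equation $f_t+af_{xx}=0$ has a smooth solution for smooth terminal data with bounded derivatives (Stroock and Varadhan, 1979, Section 3.2). Along such solutions $\int fz_{xx}\,dx$ is constant, which confirms that the diffusion has surface $z$.

The solution operator preserves bounds, Lipschitz constants and convexity (El Karoui et al., 1998; Hobson, 1998). Convex solutions are non-increasing in $t$.

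### A.2. The set $\mathcal W$

Let $\mathcal V_K$ be the set of functions $v:[0,\infty)\times[0,1]\to[0,K]$ that are convex and 1-Lipschitz in $x$ and non-increasing in $t$. Their right derivatives satisfy

$$0\le-v_x\le\min(1,K/x). \tag{7}$$

By the selection theorems of Arzelà–Ascoli and Helly, every sequence in $\mathcal V_K$ has a pointwise convergent subsequence. Along it, the derivatives converge almost everywhere by convexity, and in $L^2(dx\,dt)$ by (7).

For each claim (2) there are $K$ and finitely many numbers $c_l$, $l\ge1$, independent of $z$, such that every classical delta lies in

$$\mathcal W=\Big\{\sum_{l\ge1}c_lv^l_x:\ v^l\in\mathcal V_K\Big\}.$$

To see this, expand each $\psi_j$ into non-negative, bounded, convex, Lipschitz functions. These are non-increasing, so the class is closed under products. It is also closed under the solution operator, with bounds independent of $z$. Finally, $v1_{\{s\le t<s'\}}=v1_{\{t<s'\}}-v1_{\{t<s\}}$, and both terms lie in $\mathcal V_K$ if $v$ does. For a put with strike $K$, a single term with $c_1=1$ suffices.

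The set $\mathcal W$ is convex and compact in $L^2(dx\,dt)$. Its continuous elements are dense, as one sees by averaging small forward shifts in $x$ and $t$.

### A.3. Changing the surface in the norm

The next lemma uses a crossing count in the spirit of Doob's upcrossing inequality.

**Lemma A.1.** *Let $A,B\in\mathcal Z$ with $\|A-B\|_\infty\le\epsilon\le1$. Let $h=\sum_lc_lv_x^l$ be any finite combination with $v^l\in\mathcal V_K$. Then*

$$\big|\,\|h\|_A-\|h\|_B\big|\le8\sum_l|c_l|\,\sqrt{K\epsilon\log(e/\epsilon)}.$$

**Proof.** For $z(x,0)<m<z(x,1)$, let $\tau_z(x,m)$ be the first time at which $z(x,\cdot)$ equals $m$. Put $T_zh(x,m)=h(x,\tau_z(x,m))$ for these $m$, and $T_zh=0$ otherwise. Then $\|h\|_z^2=2\iint|T_zh|^2\,dm\,dx$. It therefore suffices to show, for $v\in\mathcal V_K$, that

$$\iint|T_Av_x-T_Bv_x|^2\,dm\,dx\le32K\epsilon\log(e/\epsilon). \tag{8}$$

For each $x$, the values $m$ lying in just one of the two ranges have measure at most $2\epsilon$. By (7), they contribute at most $4K\epsilon$. Let $\mu(\lambda)$ be the measure of the pairs $(x,m)$ that lie in both ranges and satisfy $|T_Av_x-T_Bv_x|>\lambda$.

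The function $v^*(p,t)=\inf_{x\ge0}\{v(x,t)+px\}$, $p\ge0$, takes values in $[0,K]$ and is non-increasing in $t$. Hence each function

$$y_i(t)=\frac{v^*((i+1)\lambda,t)-v^*(i\lambda,t)}{\lambda},\qquad i=0,1,\dots,$$

has total variation at most $2K/\lambda$. Let $N_i(x)$ be the total variation of $t\mapsto1_{\{y_i(t)>x\}}$. The coarea formula gives $\int N_i\,dx\le2K/\lambda$.

If $-v_x(x,t)\le i\lambda$, both infima defining $y_i(t)$ may be restricted to $[0,x]$, so $y_i(t)\le x$. If $-v_x(x,t)>(i+1)\lambda$, both may be restricted to $[x',\infty)$ for some $x'>x$, so $y_i(t)>x$.

Suppose now that $v_x(x,\cdot)$ differs by more than $2\lambda$ at the times $\tau_A(x,m)$ and $\tau_B(x,m)$. Then, for some $i$ with $(i+1)\lambda<1$, the indicator $1_{\{y_i>x\}}$ has a discontinuity at a time $r$ in the closed interval between them. Monotonicity gives $|A(x,r)-m|\le\epsilon$. Each discontinuity thus accounts for values of $m$ of measure at most $2\epsilon$, and

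$$\mu(2\lambda)\le2\epsilon\cdot\lambda^{-1}\cdot2K/\lambda .$$

So $\mu(\lambda)\le16K\epsilon/\lambda^2$. Also $\mu(\lambda)\le K/\lambda$ by (7). Splitting the integral at $\lambda=\epsilon$ yields

$$\int_0^12\lambda\mu(\lambda)\,d\lambda\le2K\epsilon+32K\epsilon\log(1/\epsilon),$$

and (8) follows. ■

**Lemma A.2.** *If $z_n\to z$ uniformly in $\mathcal Z$, and $h_n\to h$ and $h_n'\to h'$ in $L^2(dx\,dt)$ within $\mathcal W$, then $\|h_n-h_n'\|_{z_n}\to\|h-h'\|_z$.*

**Proof.** By Lemma A.1 we may replace $z_n$ and $z$ by one fixed regular surface, at an arbitrarily small cost. The norm of a regular surface is dominated by a multiple of the norm of $L^2(dx\,dt)$. ■

## Appendix B. Proofs of the hedging bounds

In B.1 and B.2, the $\psi_j$ are smooth with bounded derivatives and $c_0=1$. For regular $A,B$, write $g=f^B$ and $b=B_t/B_{xx}$, and define

$$R(A,B)=\iint\frac{(A_x-B_x)^2}{B_{xx}}\;b\,|g_{xx}|^2\,dx\,dt .$$

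### B.1. An energy estimate

Choose $L$ such that $A_t$ and $B_t$ are supported inside $(0,L)$. All integrals in $x$ below are over $[0,L]$.

Between the dates $t_j$ we have $\frac d{dt}\int|g_x|^2=2\int b|g_{xx}|^2$. At $t_j$ we have $g(\cdot,t_j-)=\psi_jg(\cdot,t_j)$, and $|g|\le1$ throughout. Going backwards in time, the square root of $\int|g_x|^2+2\int_t^1\!\int b|g_{xx}|^2$ therefore starts at zero, is constant between the dates, and grows by at most $\|\psi_j'\|_{L^2}$ at $t_j$. Hence

$$\iint b\,|g_{xx}|^2\,dx\,dt\le\Lambda^2/2. \tag{9}$$

**Lemma B.1.** *Let $A,B$ be regular and $D=A-B$. Suppose $|D|\le\delta$ and $D_x^2\le\delta A_{xx}$ on $[0,L]\times[0,1]$. Then*

$$\|f^A_x-f^B_x\|_A\le4\Lambda\sqrt\delta+2\sqrt{R(A,B)} .$$

**Proof.** Put $f=f^A$, $a=A_t/A_{xx}$, $u=f-g$, $F=(f+g)/2$ and $S=(A+B)/2$. Near $x=0$ and $x=L$, all time derivatives vanish, and so does $u$.

Following Lowther, write $[\phi,\zeta]=\phi_t\zeta_{xx}+\zeta_t\phi_{xx}$. The backward equations read $[f,A]=[g,B]=0$. They imply

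$$[u,S]+[F,D]=0,\qquad \operatorname{Re}[\bar u,F]=-a|f_{xx}|^2+b|g_{xx}|^2. \tag{10}$$

Integration by parts gives

$$\frac d{dt}\int\phi\chi\,\zeta_{xx}=\int\big(\phi[\chi,\zeta]+\chi[\phi,\zeta]+2\phi_x\chi_x\zeta_t\big).$$

Apply this to both terms of

$$\mathcal E=\int|u|^2S_{xx}+2\operatorname{Re}\int\bar uDF_{xx}.$$

By (10), the terms that contain $u$ without a derivative cancel. Between the dates we obtain

$$\mathcal E'=\int(A_t+B_t)|u_x|^2+2\operatorname{Re}\int(f_t+g_t)\bar u_xD_x-2\int D\big(a|f_{xx}|^2-b|g_{xx}|^2\big). \tag{11}$$

Since $|f_t|=(A_t\,a/A_{xx})^{1/2}|f_{xx}|$, and likewise for $g$, we have

$$2|f_tu_xD_x|\le\tfrac12A_t|u_x|^2+2\delta a|f_{xx}|^2,\qquad 2|g_tu_xD_x|\le B_t|u_x|^2+\frac{D_x^2}{B_{xx}}b|g_{xx}|^2 .$$

Let $r(t)$ be the integral in $x$ of the last term, and put $\mathcal H=\mathcal E+2\delta\int(|f_x|^2+|g_x|^2)$. Then (11) gives

$$\mathcal H'\ge\tfrac12\int A_t|u_x|^2-r. \tag{12}$$

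Another integration by parts shows that $\mathcal H=\int q(u,f_x,g_x)$, where

$$q(u,p,p')=S_{xx}|u|^2-D_x\operatorname{Re}\,\bar u(p+p')+(2\delta-D)|p|^2+(2\delta+D)|p'|^2 .$$

Because $D_x^2\le2\delta S_{xx}$, the mixed term is at most $S_{xx}|u|^2+\delta(|p|^2+|p'|^2)$ in modulus. So the Hermitian form $q$ is non-negative, and $\sqrt{\mathcal H}$ is a seminorm of $(u,f_x,g_x)$.

On crossing $t_j$ backwards, this vector becomes $\psi_j\cdot(u,f_x,g_x)+(0,\psi_j'f,\psi_j'g)$. Therefore

$$\sqrt{\mathcal H(t_j-)}\le\sqrt{\mathcal H(t_j)}+2\sqrt\delta\,\|\psi_j'\|_{L^2}. \tag{13}$$

Finally, let $J(t)=\mathcal H(t)+\frac12\int_t^1\!\int A_t|u_x|^2+\int_0^tr$. By (12), $J$ is non-decreasing between the dates. It also satisfies (13), since the added terms are continuous and non-negative. As $J(1)=R(A,B)$, we conclude that

$$\tfrac12\|u_x\|_A\le\sqrt{J(0)}\le\sqrt{R(A,B)}+2\Lambda\sqrt\delta .\qquad■$$

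### B.2. Removing the condition on the true surface

**Lemma B.2.** *If $A,M$ are regular and $\|A-M\|_\infty\le\epsilon$, then*

$$\|f^A_x-f^M_x\|_A\le69\,\Lambda\sqrt\epsilon+4\sqrt{R(A,M)} .$$

**Proof.** Let $U=M-A$. Lemma 3.4, applied to $A$ and $M$ with weights $1-\theta$ and $\theta$, gives the regular surfaces

$$A^\theta=A+\theta U+\theta(1-\theta)\frac{U^2}{2\epsilon},\qquad0\le\theta\le1 .$$

For $\theta\le1/2$, (6) yields

$$A^\theta_t\ge\tfrac14A_t,\qquad A^\theta_{xx}\ge\tfrac14A_{xx}+\frac{\theta}{2\epsilon}U_x^2. \tag{14}$$

The difference $D=A^\theta-A^{2\theta}=-\theta U-\theta(1-3\theta)U^2/(2\epsilon)$ satisfies $|D|\le2\theta\epsilon$ and $|D_x|\le2\theta|U_x|$. So Lemma B.1 applies to the pair $(A^\theta,A^{2\theta})$ with $\delta=8\theta\epsilon$.

For $\theta\le1/4$ we also have $D_x^2\le4\theta\epsilon A^{2\theta}_{xx}$, and (9) gives $R(A^\theta,A^{2\theta})\le2\theta\epsilon\Lambda^2$. For $\theta=1/2$ we have $A^{2\theta}=M$ and $R(A^{1/2},M)\le R(A,M)$. By (14), $\|\cdot\|_A\le2\|\cdot\|_{A^\theta}$. For $\theta=2^{-j}$, $j\ge1$, it follows that

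$$\|f_x^{A^\theta}-f_x^{A^{2\theta}}\|_A\le20\Lambda\sqrt{2\theta\epsilon}+4\sqrt{R(A,M)}\;1_{\{j=1\}}.$$

Moreover, $\|f_x^A-f_x^{A^\theta}\|_A\to0$ as $\theta\to0$. This follows from Lemma B.1 for the pair $(A,A^\theta)$, because $A_{xx}$ and $A^\theta_{xx}$ are bounded below on a common interval $[0,L]$. Sum over $j$ and use $20\sqrt2(1+\sqrt2)<69$. ■

Now take $A^i$, $\pi$ and $M$ as in Lemma 3.4. The weight $b|g_{xx}|^2/M_{xx}$ in $R(A^i,M)$ is the same for all $i$. Hence (5) and (9) give $\sum_i\pi_iR(A^i,M)\le\frac58\epsilon\Lambda^2$. Since $69\sqrt{9/8}+4\sqrt{5/8}<80$, Lemma B.2 and Minkowski's inequality yield

$$\Big(\sum_i\pi_i\,\|f_x^{A^i}-f_x^M\|_{A^i}^2\Big)^{1/2}\le80\,\Lambda\sqrt\epsilon. \tag{15}$$

Inequality (15) extends to all claims (2). Both sides are homogeneous in $c_0$, and mollifying the $\psi_j$ by forward shifts does not increase $\Lambda$. The value functions converge uniformly, so their derivatives converge in the compact set $\mathcal W$, and Lemma A.2 applies. The same argument extends the replication formula given by Itô's lemma to all claims (2) in regular models.

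### B.3. Proof of Theorem 3.3

Deltas exist by A.1 and the compactness of $\mathcal W$. Let $z,\hat z$ first be regular, and apply (15) with equal weights. This gives

$$\|f^z_x-f^M_x\|_z+\|f^{\hat z}_x-f^M_x\|_{\hat z}\le160\,\Lambda\sqrt\epsilon .$$

By Lemma A.1, replacing $\|\cdot\|_{\hat z}$ by $\|\cdot\|_z$ in the second term costs at most $16\sum_{l\ge1}|c_l|\sqrt{K\epsilon\log(e/\epsilon)}$. This proves (4) with

$$C_\Phi=160\Lambda+16\sqrt K\sum_{l\ge1}|c_l| .$$

The general case follows from Lemma A.2. Taking $\hat z=z$ and letting $\epsilon\to0$ proves the uniqueness statement in Proposition 2.1. ■

### B.4. Proof of the replication formula in Proposition 2.1

Let $X$ be a local volatility model with surface $z$. Take regular $z_n\to z$ with diffusions $X^n$ and value functions $f^n$ such that $f^n_x\to\Delta^z$. Along a subsequence, $f^n(\cdot,0)$ converges locally uniformly to some bounded $f_0$.

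By Lowther's theorem, the finite-dimensional distributions of $X^n$ converge to those of $X$. The marginals are uniformly integrable because the call prices converge. Martingales with these two properties and a continuous limit converge weakly on path space (Aldous, 1989, Proposition 1.2). For weakly convergent continuous martingales and bounded continuous $h$, the integrals $\int h(X^n_t,t)\,dX^n_t$ converge jointly with $X^n$ (Jacod and Shiryaev, 2003, Section VI.6).

For continuous $h\in\mathcal W$, replication in the regular models, Fatou's lemma and Lemma A.2 therefore give

$$\mathrm E|\Phi-f_0(X_0)-G(h)|^2\le\liminf_n\|f^n_x-h\|^2_{z_n}=\|\Delta^z-h\|_z^2 .$$

Let $h\to\Delta^z$. Then $\Phi=f_0(X_0)+G(\Delta^z)$, and conditioning on $X_0$ identifies $f_0(X_0)$. ■

### B.5. Proof of Theorem 3.1

First let $\mathcal A=\{A^1,\dots,A^N\}$ consist of regular surfaces. The function

$$(h,\pi)\mapsto\sum_i\pi_i\|h-f_x^{A^i}\|_{A^i}^2$$

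is convex and continuous in $h\in\mathcal W$, and linear in $\pi$. Both domains are compact and convex. By (15), its minimum over $h$ is at most $80^2\Lambda^2\epsilon$ for each $\pi$. The minimax theorem (Sion, 1958) gives one $h$ that satisfies this bound for all $\pi$, which is (3).

For an arbitrary finite family, approximate each member by regular surfaces, extract a convergent subsequence of the hedge ratios, and use Lemma A.2.

For arbitrary $\mathcal A$, consider for each $z\in\mathcal A$ the set of $h\in\mathcal W$ that satisfy the inequality in (3). These sets are closed and have the finite intersection property, so they have a common point. Parts (i) and (ii) follow from (1) and Proposition 2.1. ■

## Appendix C. Proofs of the minimax bounds

### C.1. Upper bounds

Two surfaces that satisfy (A1) and fit the same sheet differ by at most $\varsigma+\kappa d_x^2/8+\kappa d_t$. Theorem 3.1 gives the upper bound in Theorem 4.1.

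For Theorem 4.2, Chernoff's bound shows that, with probability at least $1-1/n$, every box contains at least $cn\ell^3$ observations. Before rounding, $\tilde\theta_{ij}$ is a convex combination of two box averages that reproduces affine functions of $x$. Its bias is therefore $O(\ell^2)$ by (A1). A Gaussian union bound gives, with probability at least $1-2/n$,

$$\max_{ij}|\tilde\theta_{ij}-z(\xi_i^*,\upsilon_j^*)|\le C\Big(\ell^2+\sqrt{\frac{\log n}{n\ell^3}}\Big)\le C'\ell^2 .$$

The net $z(\xi_i^*,\upsilon_j^*)$ is admissible, so the fitted net is within $2C'\ell^2$ of it. B-splines are non-negative, locally supported and sum to one, and they reproduce affine functions from the values at the Greville sites. Hence $\|\hat z-z\|_\infty\le C''\ell^2$ on this event.

Apply Theorem 3.1 to the surfaces within $C''\ell^2$ of $\hat z$, or Theorem 3.3 to $\hat z$. On the exceptional event the risk is at most $4K$ by (7). Because of the rounding, $\hat z$ takes finitely many values, so both hedges can be chosen measurably. ■

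### C.2. Lower bounds

We use a hypercube of alternatives, as in Assouad's method (Tsybakov, 2009, Chapter 2). The point is that the correct delta depends on the volatility in the near future, which the past of $X$ does not reveal.

*Step 1: The alternatives.* Let

$$z^\circ(x,t)=\tfrac14\{(2-x)^+\}^2+t\chi(x),$$

where $\chi\in C_c^\infty(0,2)$, $0\le\chi\le\frac12$ and $|\chi''|\le\frac14$. We require $\chi>0$ on $[K-2r,K+2r]$ for some $r>0$. Let $\beta\not\equiv0$ be smooth, even, supported in $[-1,1]$ and non-increasing on $[0,1]$, with $0\le\beta\le1$. Put $\phi(\xi,\tau)=\beta(\xi)\beta(\tau)$.

For small $\ell$, a *cell* $e$ has a center $(y,s)$ with

$$y\in(2\mathbb Z+1)\ell,\quad|y-K|\le r+\ell,\qquad s\in(8\mathbb Z+4)\ell^2,\quad[s-4\ell^2,s+4\ell^2]\subset[1-r^2/32,1].$$

Cells with the same $s$ form a *layer*. The number of layers is of order $\ell^{-2}$, and the number of cells in each is of order $\ell^{-1}$. For $\omega_e\in\{0,1\}$, put

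$$z^\omega=z^\circ+\eta\ell^2\sum_e\omega_e\,\phi\Big(\frac{x-y_e}{\ell},\frac{t-s_e}{\ell^2}\Big).$$

For small $\eta$, we have $\frac18\le z^\omega_{xx}\le1$ and $0\le z_t^\omega\le1$ on $(0,2)$. The coefficient $a^\omega=z_t^\omega/z^\omega_{xx}\le8$ is smooth and compactly supported. As in A.1, it defines a model with surface $z^\omega$, which satisfies (A1) and in which the classical delta $f_x^\omega$ replicates the put.

The gamma $\Gamma=f^\omega_{xx}$ solves $\Gamma_t+(a^\omega\Gamma)_{xx}=0$ with terminal value $\delta_K$. So $\Gamma(\cdot,t)$ is the law of a driftless diffusion with coefficient $a^\omega$, run backwards in time from $(K,1)$. By Chebyshev's inequality, it gives mass at least $1/2$ to $I=[K-r,K+r]$ for $t\ge1-r^2/32$.

*Step 2: The effect of one cell.* Let $u_e=f^1-f^0$, where the superscripts give the value of $\omega_e$ and all other cells are held fixed. We claim that there are constants $\eta,Q,c>0$ with the following property. For all small $\ell$, all $\omega$, every layer $s$ and all $t\in[s-3\ell^2,s-2\ell^2]$,

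$$\sum_{e\text{ in the layer}}\big\{u_e(y_e,t)-u_e(y_e+Q\ell,t)\big\}\ge c\,\ell. \tag{16}$$

The function $u=u_e$ solves $u_t+a^1u_{xx}=-(a^1-a^0)f^0_{xx}$. Pass to the rescaled variables $(\xi,\tau)$ of the cell. Let $\gamma=f^\omega_{xx}(\cdot,s+2\ell^2)$, which does not depend on the cells of this layer. Duhamel's formula gives

$$u_e(x_0,t)=\eta\ell\int k_e(x_0,x_1)\,\gamma(dx_1),\qquad k_e=\iint p\,q\;\frac{\phi_\tau-a^0\phi_{\xi\xi}}{z^\circ_{xx}+\eta\phi_{\xi\xi}}\,d\xi\,d\tau .$$

Here $p$ is the rescaled density of the $a^1$-diffusion started at $(x_0,t)$. Likewise, $q$ is that of the $a^0$-diffusion run backwards from $(x_1,s+2\ell^2)$. Write $\xi_i=(x_i-y_e)/\ell$.

The rescaled coefficients are bounded by $8$. Near the cell they are bounded below, and their derivatives are uniformly bounded. The exponential martingale inequality and interior parabolic estimates therefore show that $p$ and $q$ are equicontinuous on the cell, and that

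$$|k_e|\le C\exp\{-c(\xi_0^2+\xi_1^2)\}, \tag{17}$$

uniformly for small $\eta$ and $\ell$.

On compact sets the rescaled coefficients differ by $O(\eta+\ell)$ from the constant $\alpha=(z^\circ_t/z^\circ_{xx})(y_e,s)$. As $\eta,\ell\to0$, the densities thus approach Gaussian kernels $p^\circ$ and $q^\circ$ with $p^\circ_\tau=\alpha p^\circ_{\xi\xi}$ and $q^\circ_\tau=-\alpha q^\circ_{\xi\xi}$. These satisfy

$$(\partial_\tau+\alpha\partial_\xi^2)(p^\circ q^\circ)=2\alpha(p^\circ_\xi q^\circ)_\xi .$$

Integration by parts now gives, uniformly for bounded $\xi_0$ and $\xi_1$,

$$k_e=\frac{2\alpha}{z^\circ_{xx}(y_e,s)}\iint\phi_\xi\,p^\circ_\xi\,q^\circ\,d\xi\,d\tau+o(1).$$

For $x_0=y_e$, both $\phi$ and $p^\circ$ are even and unimodal in $\xi$, so $\phi_\xi p^\circ_\xi\ge0$. The leading term is then non-negative, and it exceeds some $c_1>0$ when $|\xi_1|\le1$. Together with (17), this gives, uniformly in $x_1$,

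$$\sum_ek_e(y_e,x_1)\ge c_11_I(x_1)-o(1),\qquad\sum_e|k_e(y_e+Q\ell,x_1)|\le C\exp(-cQ^2).$$

Integrate against the probability measure $\gamma$ and use $\gamma(I)\ge1/2$. Choosing $Q$ large and then $\eta$ and $\ell$ small proves (16).

*Step 3: The Bayes risk.* Let the $\omega_e$ be independent fair coins. We consider two cases: either the option data do not depend on $\omega$, or (A2) holds and $\ell=n^{-1/7}$.

The perturbations have disjoint interiors of their supports. So the $\omega_e$ remain independent given the data, with posterior means $\pi_e$, and the $\pi_e$ are independent given the design. In the first case $\pi_e=1/2$.

In the second case, with probability tending to one, every cell contains at most $Cn\ell^3$ design points. The two Gaussian mean vectors of a cell are then at squared distance at most $C\eta^2n\ell^7=O(1)$. For their densities $p_0,p_1$ this implies

$$\mathrm E[\pi_e(1-\pi_e)\mid\text{design}]=\int\frac{p_0p_1}{2(p_0+p_1)}\ge\frac14\int\min(p_0,p_1)\ge c. \tag{18}$$

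The risk of a strategy $H$ is $\mathrm E\int(H_t-f^\omega_x(X_t,t))^2\,d\langle X\rangle_t$. Take $t$ as in (16). The law of the path up to $t$ depends only on earlier layers, while $f_x^\omega(\cdot,t)$ depends only on the remaining ones. Given the data, the two are therefore independent. Moreover, $z^\omega=z^\circ$ around time $t$.

Let $\bar u_e=\mathrm E[u_e\mid\text{data}]$. By Bessel's inequality for the independent variables $\omega_e$, the posterior risk per unit of time is at least

$$2\int\operatorname{Var}(f_x^\omega\mid\text{data})\,z_t^\circ\,dx\ \ge\ 2\sum_e\pi_e(1-\pi_e)\int(\partial_x\bar u_e)^2z_t^\circ\,dx\ \ge\ \frac c\ell\sum_e\pi_e(1-\pi_e)\,b_e^2 .$$

The sums run over the layer, and $b_e=\bar u_e(y_e,t)-\bar u_e(y_e+Q\ell,t)$.

By (16) and the Cauchy–Schwarz inequality, $\sum_eb_e^2\ge c\ell^3$. Each $b_e$ depends only on the posterior means of the other cells, so it is independent of $\pi_e$ given the design. By (18), the Bayes risk per unit of time is at least $c\ell^2$. The times in (16), taken over all layers, have total length bounded away from zero. Hence

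$$\inf_H\max_\omega\mathcal R(H)\ge c\,\ell^2. \tag{19}$$

*Step 4: Conclusion.* With $\ell=n^{-1/7}$, (19) is the lower bound in Theorem 4.2. Since the $z^\omega$ are within $\ell^2$ of each other, (19) also shows that the order in Theorem 3.1 is optimal.

For Theorem 4.1, fix a large integer $N$ and use the sheet with intervals $[z^\circ,z^\circ+\varsigma]$. If $\varsigma>0$ and $\ell^2=\varsigma/N$, all $z^\omega$ fit this sheet. If $\ell=d_x/(2N)$ or $\ell^2=d_t/(8N)$, all $z^\omega$ coincide with $z^\circ$ on the grid. The largest of the three resulting bounds (19) is of order $\varsigma+d_x^2+d_t$. ■
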